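# A Tight Work–Span Trade-off for In-Place Shuffling by Exclusive Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutton and Melrod shuffle an array in place with linear work and polylogarithmic span by temporarily overwriting some of its elements. We ask whether rearranging the elements would be enough. Call a fork-join algorithm *conservative* if it changes the array only by moving elements and never lets two threads write the same array cell concurrently. It may read elements freely, encode data in their order, and use atomic instructions on auxiliary words. For $\log^3 n\le D\le n$, we show that conservative shuffling with $O(\log n)$ words of stack, no heap, and span $O(D)$ has expected work $\Theta(n\log n/\log D)$ under worst-case scheduling. The optimal work at polylogarithmic span is therefore $\Theta(n\log n/\log\log n)$. The lower bound also holds for approximate shuffles and with a heap of $\delta n/D$ words, for a small constant $\delta>0$. The matching algorithm is exactly uniform, has no races, and never inspects an element. For fixed $0<\epsilon<1$, it achieves linear expected work and $O(n^\epsilon)$ span without a heap.

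## 1 Introduction

Parallel algorithms often spend auxiliary memory on keeping threads out of each other's way. Parallel in-place (PIP) algorithms try to do without this memory. Gu, Obeya, and Shun [10] formalized two versions of the goal. A *strong PIP* algorithm has polylogarithmic span and uses $O(\log n)$ words of stack. A *relaxed PIP* algorithm may also use $O(n^{1-\epsilon})$ words of heap and may have span $O(n^\epsilon\operatorname{polylog}n)$.

Hutton and Melrod [12] obtained work-efficient strong PIP algorithms from two encoding schemes. *Inversion encoding* stores a bit in the relative order of two elements. A *restorable buffer* saves the bits of some elements by inversion encoding and then overwrites those elements with scratch data. The first scheme applies to any ordered type, and it suffices for linear-work partition [14] and merging [12]. The second requires write access to the representation of the elements, and the shuffle of [12] depends on it.

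This paper asks whether that dependence is necessary. We study *conservative* algorithms, which only move elements and never write an array cell concurrently (Definition 3.1). They can use inversion encoding, or any other scheme that stores data in the arrangement of the input. We show that such schemes give no asymptotic saving for shuffling at any span from $\log^3 n$ upward. The proof uses two techniques.

**Counting outputs.** A thread that writes to a random cell seems to contribute $\log n$ bits to the final permutation. However, it must know that no other thread is writing there. We divide the threads into small groups and show that a short record of their communication determines, for every cell, the only group that could write to it. With a small stack and heap, a write then contributes only $O(\log D)$ bits on average, where $D$ is the span.

**Reusing shuffled columns.** View the array as a matrix and shuffle each column. The upper half of the matrix can now be turned into a uniformly random subset by changing only a thin band of rows. We then repair the columns by working only on that band. One linear-work pass therefore pays for $\Theta(\log D)$ levels of recursive splitting.

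**Our Contributions.** We prove the following for conservative algorithms whose guarantees hold under every scheduler.

1. With $s$ words of stack, span $D\ge\log n$, and at most $\delta n/D$ words of heap, shuffling needs $\Omega(n\log n/\log(Ds))$ expected moves (Theorem 4.1). The heap supports compare-and-swap and priority writes, and the stack supports arbitrary atomic instructions.
2. For $\log^3 n\le D\le n$, there is an exactly uniform shuffle with $O(n\log n/\log D)$ expected work, $O(D)$ span with high probability, $O(\log n)$ words of stack, and no heap (Theorem 5.1).

Thus inversion encoding cannot replace the restorable buffers of [12]. The results also determine when the heap in the relaxed PIP shuffle of [10] is needed. At span $n^\epsilon$, linear work is possible with no heap. At span and stack size $n^{o(1)}$, the heap size of [10] is optimal among conservative linear-work algorithms up to a factor $O(\log^2 n)$.

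| | Expected work | Span | Heap words | Conservative |
|---|---|---|---|---|
| Gu–Obeya–Shun [10] | $O(n)$ | $O((n/h)\log^2 n)$ | $O(h)$ | yes |
| Penschuck [15], constant fan-out | $O(n\log n)$ | $O(\sqrt n\log n)$ | none | yes |
| Hutton–Melrod [12] | $O(n)$ | $\operatorname{polylog} n$ | none | no |
| Theorem 5.1, $\log^3 n\le D\le n$ | $O(n\log n/\log D)$ | $O(D)$ | none | yes |
| Theorem 4.1, $s=O(\log n)$ | $\Omega(n\log n/\log D)$ | $D$ | $\le\delta n/D$ | yes |

## 2 Preliminaries

### 2.1 Notation

Logarithms have base 2, and $n$ is assumed to be sufficiently large. We multiply permutations in the order in which they are applied, and $\sim$ denotes equality in distribution. A bound $O(f)$ holds *whp* if, for each constant $a\ge1$, the bound $O(af)$ holds with probability at least $1-n^{-a}$.

The $i$th *Knuth step* on a list of cells swaps the $i$th cell with a uniformly random one of the first $i$. If the first $i-1$ cells have been permuted uniformly, then after this step the first $i$ have been. The *Knuth shuffle* [6] performs all the steps in order.

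### 2.2 Work-Span Model

We use the binary-forking model [4]. A thread may fork two children, wait for both to end, and continue. The *work* of an execution is its number of instructions. Its *span* is the length of the longest chain of instructions ordered by program order, forks, and joins. Words have $w=\Theta(\log n)$ bits. As usual for exact shuffling, drawing a uniform integer from a range of polynomial size takes constant time.

A *scheduler* decides which thread takes the next step, and it may look at the instructions that threads are about to execute. A program is *race-free* if two logically parallel instructions never access the same location unless both are reads.

### 2.3 Stack Space and the Strong PIP Model

Each thread has a *frame* containing its registers and stack-allocated data. It can access the frames on its *path*, meaning its own and those of its ancestors. An algorithm has *stack size* $s$ if, in every execution, the frames on any path have total size at most $s$.

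For race-free programs this is the usual sequential stack space, with the frames of suspended threads counted. For programs with races we need the bound in every execution, since otherwise a program could allocate a linear-size array whenever it detected concurrency. A *strong PIP* algorithm has stack size $O(\log n)$, no heap, and polylogarithmic span.

## 3 Conservative Algorithms

We now make precise what it means to use the input only by rearranging it. All other operations are deliberately generous, which strengthens the lower bound.

### 3.1 Memory and Instructions

Elements are stored in shared *cells* and in *slots* within frames. Each cell or slot holds one element or is empty, and a slot counts as one word of stack. The input array $A$ consists of $n$ cells. We allow up to $n$ additional, initially empty cells free of charge. New slots are empty. There is also a shared *heap* of $h$ ordinary words. The output is the final content of $A$.

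A thread's frame determines its next instruction and the operands. Apart from forking and ending, there are three kinds of instruction.

- A *local instruction* may read every cell, the whole heap, and the frames on the thread's path, and may draw a random number. It then changes those frames arbitrarily, in one atomic step, except that the elements in their slots may only be rearranged among those slots.
- A *move* exchanges the content of a cell with that of a slot in the thread's own frame.
- A *heap update* is a write, a compare-and-swap, or a priority write $x\gets\max(x,v)$ on one heap word. A compare-and-swap returns the previous value, and the other two return nothing.

We refer to moves and heap updates together as *updates*.

**Definition 3.1.** An algorithm built from these instructions is *conservative* if, in every execution, no two threads are ever simultaneously about to execute moves on the same cell.

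Races on the stack and heap are allowed, as are reads of a cell that another thread is about to write. The bits of an element may be copied into ordinary words, but words cannot be stored in cells.

### 3.2 Relation to Encoding

A swap of two cells is three moves. Encoding a bit in a pair is a comparison followed by a conditional swap, so inversion encoding with one writer per pair is conservative. So is taking a block onto the stack, rearranging it, and putting it back. A restorable buffer is not conservative, because it stores scratch words in cells.

## 4 The Lower Bound

### 4.1 Introduction

**Main result.** This section proves the following theorem.

**Theorem 4.1.** *There is a constant $\delta>0$ for which the following holds. Let $D\ge\log n$. Consider a conservative algorithm with stack size $s$ and a heap of $h\le\delta n/D$ words, run on a fixed array of $n$ distinct elements. Suppose that, under every scheduler, its span is at most $D$ with probability at least $3/4$, and its output is within total variation distance $1/4$ of a uniformly random arrangement. Then, under some scheduler, its expected number of moves is*
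$$\Omega\!\left(\frac{n\log n}{\log(Ds)}\right).$$

The algorithm may be tailored to the input, and only its moves are counted.

**History.** It is folklore that a fixed network of shuffles on $k$ cells needs $\Omega(\log n/\log k)$ layers to reach all permutations. That count does not apply here, because our threads choose their own addresses.

The closest results concern other sampling models. Alekseev et al. [1] prove cell-probe lower bounds for sampling permutations, using the fact that independent high-entropy outputs collide. Huang [11] determines the trade-off between rounds and shared randomness when each output coordinate is written once. He uses the fact that independent draws that never collide have disjoint supports, and Lemma 4.3 rests on the same observation. Our setting differs in that cells are rewritten, threads are created adaptively, and the threads communicate through the array, the heap, and their common ancestors.

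We also use the rectangle property of communication protocols [13]. The device of ordering compare-and-swap operations so that only one changes a word appears in work of Fich, Hendler, and Shavit [7].

**Overview.** We first fix a scheduler that arranges the updates into at most $D$ rounds. We then simulate the execution by players who write on a common blackboard, each responsible for part of the thread tree. Finally, we choose the players so that the blackboard has a short description.

### 4.2 The Round Scheduler

Name the root thread by the empty string. Name the children created by the $i$th fork of thread $v$ by $v\mathtt N^{i-1}\mathtt L$ and $v\mathtt N^{i-1}\mathtt R$. Give every possible name an independent random tape. In an execution of span at most $D$, each thread executes at most $D$ instructions. Each name also has length at most $D$, because its letters correspond to a chain of forks.

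A round begins with a *traversal*, which calls Run on the root.

```
Algorithm 1: Run(v)
1  repeat
2     if v is waiting for its children
3        call Run on each child that has not ended, left child first
4        if both children have ended, resume v; otherwise return
5     else if the next instruction of v is an update, return
6     else execute that instruction, and return if v has ended
```

If the root has not ended, the scheduler now executes all pending updates. It first executes the moves, which involve distinct cells. It then treats each heap word in turn. Suppose the word has value $u$, and order its pending updates as the traversal reached them. They are executed in four stages.

1. The compare-and-swaps that would leave the value $u$ unchanged.
2. The remaining compare-and-swaps, in order. All of these expect $u$. The first changes the value, so the others fail.
3. The plain writes, in reverse order, so that the first one determines the value.
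4. The priority writes.

This completes the round. Under this scheduler, the tapes determine the execution.

After a traversal, the only instructions ready to execute are the pending updates. Every update in round $t+1$ therefore depends on an update in round $t$. We obtain the following.

**Lemma 4.2.** *In an execution of span at most $D$, the rounds containing updates are rounds $1,\dots,R$ for some $R\le D$.*

### 4.3 Simulation on a Blackboard

Fix any finite set $C$ of non-root names. Create one player for the root and one for each name in $C$. A name belongs to the player of its nearest ancestor in $C\cup\{\text{root}\}$, where a name counts as its own ancestor. A player's private input consists of the tapes of its names.

Each player stores the frames, tape positions, and statuses of its own threads. At the start of every round, the blackboard will determine the contents of all cells and heap words. This holds initially because the input is fixed. A round is simulated in three parts.

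**The traversal.** The player of $v$ simulates Run$(v)$. When it must call Run$(u)$ for a child $u\in C$, it posts a *message* addressed to $u$'s player. The message identifies $u$ and contains the current frames of the proper ancestors of $u$. On the first call it also contains the initial frame of $u$. When Run$(u)$ returns, $u$'s player replies with the updated ancestor frames and a bit saying whether $u$ has ended. The root's player posts an end marker when the traversal finishes.

The active player always knows all the frames on the current path. Cells and heap words do not change during a traversal, so it can execute every local instruction. Run is called at most once per thread in a round, so there are at most $2|C|$ messages. They divide the traversal into at most $2|C|+1$ *segments*, each simulated by one player.

**The moves.** In a fixed order, each player posts the cells on which its threads have pending moves, together with what each move deposits: an element or nothing.

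**The heap updates.** A *poll* goes through a list of yes-or-no questions, each put to one player, and stops at the first yes. We use three polls for each heap word.

- For stage 2, go through the segments in order and, within a segment, through all values. Ask whether the segment has a stage-2 operation on this word and its first such operation proposes this value.
- For stage 3, do the same with plain writes.
- For stage 4, go through the values in decreasing order. For each segment, ask whether it has a priority write of this value to this word.

The answers determine the final value of the word. They also tell every player the return values of its compare-and-swaps. Each poll has at most $1+(2|C|+1)2^w$ possible outcomes.

Throughout the simulation, the blackboard determines who writes next. What a player writes, and the state of its threads at the end of a traversal, depend only on its own tapes and the blackboard.

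**Lemma 4.3.** *Fix $C$, and let $\tau$ be the content of the blackboard at the end of a traversal. For each cell $x$, there is at most one player that has a pending move on $x$ for some assignment of tapes producing $\tau$.*

*Proof.* Suppose assignments $\omega$ and $\omega'$ both produce $\tau$. Suppose player $p$ has a pending move on $x$ under $\omega$, and player $p'\ne p$ has one under $\omega'$. Give $p'$ its tapes from $\omega'$, and give everyone else their tapes from $\omega$.

By induction on the posts, this assignment also produces $\tau$: each writer sees the same tapes and blackboard as in one of the two original simulations. At the end of $\tau$, the threads of $p$ are as under $\omega$, and those of $p'$ are as under $\omega'$. This is an execution in which two threads are about to move on $x$, contrary to Definition 3.1. ∎

We call this player, if there is one, the *owner* of $x$. The owner is determined by $C$, $\tau$, and $x$. The lemma holds for every $C$ and involves no probabilities, so we are free to choose $C$ after seeing an execution.

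### 4.4 Counting the Outputs

Let $S=s\lceil\log n\rceil$. Identifying each element with its input position, we can describe the frames on a path with $O(S)$ bits. Let $\Pi(M,D)$ be the set of outputs of those executions under the round scheduler that have at most $M$ moves and span at most $D$.

**Lemma 4.4.** *If $1\le D\le n\le M\le n^2$, then*
$$\log|\Pi(M,D)|\le M\bigl(3\log D+\log S+O(1)\bigr)+O(hD\log n).$$

*Proof.* Fix one such execution. We give a description of its output that has the stated length.

Put $K=DS$ and process the thread tree from the leaves upward. The *weight* of a thread is its own number of moves plus the weights of its unmarked children. Mark a non-root thread if its weight is at least $K$, and let $C$ be the set of marked threads.

The number $m_p$ of moves made by player $p$ is the weight of its top thread. Hence $|C|\le M/K$. Each of a thread's at most $D$ instructions adds at most $2K$ to its weight, so
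$$m_p\le Q:=2DK\qquad\text{for every player }p.$$
By Lemma 4.2, the blackboard after $R\le D$ rounds determines the output. These rounds contain at most $2|C|D\le2M/S$ messages. The description has five parts.

*1. The number $R$ and the set $C$.* A name takes $O(D)$ bits, so this costs $O(\log n+|C|D)=O(M)$ bits.

*2. The messages and end markers.* Since $|C|\le n^2$, a message takes $O(S)$ bits. The total is $O(M+D)=O(M)$.

*3. The outcomes of the polls.* There are at most $3hD$ polls, each with $n^{O(1)}$ outcomes. They cost $O(hD\log n)$ bits.

*4. The set of pairs $(t,x)$ such that a move on cell $x$ occurs in round $t$.* This is a subset of size at most $M$ of a set of size at most $2nD$. The number of possibilities is at most
$$\sum_{i\le M}\binom{2nD}{i}\le D^M\left(1+\frac1D\right)^{2nD}\le D^Me^{2n}.$$
This part costs $M\log D+O(M)$ bits.

*5. The deposits.* Define the *pool* of a player to be the set of elements that it has so far withdrawn from a cell or received in a message. The blackboard determines every pool. Local instructions only rearrange elements already on the path, so a player can deposit only an element of its pool, or nothing.

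Let $P_p$ be the size of $p$'s pool after round $R$. Indexing into the current pool describes each deposit of $p$ with at most $1+\log(1+P_p)$ bits. A message carries at most $s\le S$ elements, so
$$\sum_pP_p\le M+s\cdot 2M/S\le3M.$$
Using $\log(1+P)\le\log Q+2P/Q$ and $m_p\le Q$, the cost of all deposits is at most
$$\sum_pm_p\bigl(1+\log Q+2P_p/Q\bigr)\le M\log Q+7M.$$

These five parts determine the blackboard, one round at a time. Part 2 gives the traversal. Part 4 gives the cells involved in moves, and Lemma 4.3 identifies the player responsible for each. Part 5, read in order of rounds and cells, then gives the deposits. Part 3 completes the round. Since $\log Q=2\log D+\log S+1$, the total length is as claimed. ∎

*Proof of Theorem 4.1.* Let $\mu$ be the expected number of moves under the round scheduler. A uniform permutation has one fixed point in expectation, so it has at least $n/2$ fixed points with probability at most $2/n$. The algorithm therefore changes more than $n/2$ cells with probability at least $3/4-2/n\ge1/2$. Thus $\mu\ge n/4$.

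This proves the theorem when $D>n$, and there is nothing to prove if $\mu>n^2/16$. Otherwise put $M=\lceil8\mu\rceil$, so that $n\le M\le n^2$. By Markov's inequality, the output lies in $\Pi(M,D)$ with probability at least $1-1/8-1/4=5/8$. The total variation bound gives $|\Pi(M,D)|\ge\frac38n!$, whose logarithm is at least $\frac12n\log n$.

Choose $\delta$ so that the last term of Lemma 4.4 is at most $\frac14n\log n$. Since $D\ge\log n$, we have $\log S=O(\log(Ds))$. The lemma now gives $M\cdot O(\log(Ds))\ge\frac14n\log n$. ∎

### 4.5 Final Remarks

1. A heap with stronger instructions, such as fetch-and-add, can be placed in the root's frame. The theorem then gives $\Omega(n\log n/\log(D(s+h)))$ moves.
2. The theorem does not cover concurrent writes to cells. Given an atomic two-cell swap, all $n$ Knuth steps can be issued in one parallel loop. The result is uniform provided that their order of execution is independent of their random choices [2, 12].

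## 5 Random Permutation Without Encoding

### 5.1 Introduction

**Main result.** We now match the lower bound with an algorithm that uses no property of the elements.

**Theorem 5.1.** *For every $\log^3n\le D\le n$, an array of $n$ elements can be shuffled exactly uniformly with $O(n\log n/\log D)$ expected work and $O(D)$ span whp. The algorithm is race-free, has stack size $O(\log n)$, uses no heap or additional cells, and accesses the array only by swapping two cells.*

**History.** Rao [16] and Sandelius [17] shuffle by flipping a coin for each element, separating the two classes, and recursing. This takes $\Theta(n\log n)$ work. MergeShuffle [3] and Penschuck's in-place ScatterShuffle [15] need only swaps. Both handle most elements by a cheap random process and finish the few that remain with Knuth steps. The first has linear span, and the second has span about $\sqrt n$.

The linear-work algorithms use reservations. These are stored in a heap in [10] and in a restorable buffer in [12]. The recent synchronous algorithm of Goodrich and Sridhar [9] stores them in input cells, using concurrent priority writes.

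We use the Rao–Sandelius recursion and the idea of finishing with Knuth steps. Our layout comes from strided partitioning [8, 14], where it confines misplaced elements to a narrow band. The additional idea is to keep the columns uniformly shuffled from one level of the recursion to the next. Most elements are then not touched by a typical split.

**Overview.** Each recursive call receives an interval whose columns are already in uniformly random order. In such a column, choosing a prefix of binomially distributed length is equivalent to flipping a coin for every element. A *gather* step moves the chosen elements to the front of the interval. A *repair* step restores the random order of the columns on both sides. When the columns become too short, we *refresh* by forming longer columns and shuffling them.

### 5.2 Sampling a Binomial

We need to choose a prefix length without flipping all the coins. The following is an instance of standard rejection sampling [5]. We give the details because we need both exactness and constant space.

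**Lemma 5.2.** *For $2\le m\le n$, one can sample $\mathrm{Bin}(m,1/2)$ exactly using $O(1)$ words. For every $\lambda\ge1$, the time is $O(\lambda\sqrt m)$ with probability at least $1-2^{-\lambda}$.*

*Proof.* If $m$ is odd, handle one coin separately. So let $m=2r$. The numbers $\rho_i=(r-i+1)/(r+i)$, for $1\le i\le r$, are decreasing and satisfy
$$\binom{2r}{r\pm d}=\binom{2r}{r}\rho_1\cdots\rho_d.$$
Put $t=\lceil\sqrt r\rceil$ and $q=\rho_t>0$. Then $1-q=(2t-1)/(r+t)=\Theta(1/t)$ and $q^t=\Omega(1)$.

A trial counts the number $d$ of heads before the first tail of a coin with heads probability $q$. It rejects as soon as $d>r$. Otherwise it continues with probability
$$a(d)=\prod_{d<i\le t}\frac q{\rho_i}\quad(d\le t),\qquad a(d)=\prod_{t<i\le d}\frac{\rho_i}q\quad(d>t).$$
Every factor is at most 1 and is a ratio of integers of size $O(r^2)$, so we can test the factors one at a time. Finally, the trial chooses a uniform sign. It rejects if $d=0$ and the sign is negative, and otherwise returns $r\pm d$.

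A given value $r\pm d$ is returned with probability
$$\tfrac12(1-q)q^da(d)=\tfrac12(1-q)q^t\,\frac{\rho_1\cdots\rho_d}{\rho_1\cdots\rho_t},$$
which is proportional to $\binom{2r}{r\pm d}$. Repeating until a trial succeeds is therefore exact.

For $d\le t$ we have $a(d)\ge q^{t-d}$. Hence a trial succeeds with probability at least $\frac12(t+1)(1-q)q^t=\Omega(1)$, and $O(\lambda)$ trials suffice except with probability $2^{-\lambda-1}$. By a Chernoff bound, that many trials use $O(\lambda t)$ flips of the $q$-coin except with probability $2^{-\lambda-1}$. A trial costs $O(t+d)$, which gives the time bound. ∎

### 5.3 The Algorithm

Put
$$L=\lceil\log n\rceil,\qquad B=\max\bigl(L^2,\lfloor D/L\rfloor\bigr).$$
Then $BL=O(D)$ and $\log B=\Theta(\log D)$.

Let $I$ be an interval of $m$ cells, and let $c$ be a positive integer. The cell at offset $ic+j$, where $0\le j<c$, lies in *row* $i$ and *column* $j$. Two cells share a column exactly when their positions agree modulo $c$. The columns of a subinterval are therefore its intersections with the columns of $I$.

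The initial call is Shuffle$(A,n)$, whose columns are single cells.

```
Algorithm 2: Shuffle(I, c)
1  m ← |I|;  if m ≤ B, Knuth-shuffle I and return
2  if m < cL                                          // refresh
      c ← ⌈m/B⌉;  Knuth-shuffle all columns of I in parallel
3  (z, lo, hi) ← Gather(all c columns of I)
4  if z < m/3 or z > 2m/3, Knuth-shuffle I and return
5  I0 ← the first z cells of I;  I1 ← the remaining cells
6  Repair(I0, I1, c, lo, hi)
7  in parallel: Shuffle(I0, c) and Shuffle(I1, c)
```

Write $b=m/c$, with $c$ as it is after line 2. A refresh makes $B/2\le b\le B$, and recursion only decreases $m$. Hence $L\le b\le B$ whenever line 3 is reached. Column $j$ has $m_j\in\{\lfloor b\rfloor,\lceil b\rceil\}$ cells.

**Gathering.** For each column $j$, we draw an independent $X_j\sim\mathrm{Bin}(m_j,1/2)$. We call the first $X_j$ elements of the column *red* and the others *blue*. The colors are not stored, and each $X_j$ is forgotten once it has been used. Set
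$$z=\sum_jX_j,\qquad \mathit{lo}=\min_jX_j,\qquad \mathit{hi}=\max_jX_j.$$
The *band* consists of the rows $i$ with $\mathit{lo}\le i<\mathit{hi}$.

Let $J$ be a range of $k$ consecutive columns beginning at column $j_0$. List its cells by increasing position as $J[0],J[1],\dots$, so that $J[i]$ has offset $\lfloor i/k\rfloor c+j_0+(i\bmod k)$. Split $J$ into its first $k_0=\lfloor k/2\rfloor$ columns $J_0$ and the remaining columns $J_1$. The first $y$ cells of $J$ consist of the first $f(y)$ cells of $J_0$ and the first $y-f(y)$ cells of $J_1$, where
$$f(y)=k_0\lfloor y/k\rfloor+\min(k_0,\;y\bmod k).$$

```
Algorithm 3: Gather(J)
1  if J is a single column j
      draw X_j by Lemma 5.2 and return (X_j, X_j, X_j)
2  in parallel: (z0, lo0, hi0) ← Gather(J0)
                (z1, lo1, hi1) ← Gather(J1)
3  y0 ← f(z0 + z1);  y1 ← z0 + z1 − y0
4  parallel for i = 0, …, |z0 − y0| − 1
      swap J0[min(z0, y0) + i] and J1[min(z1, y1) + i]
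5  return (z0 + z1, min(lo0, lo1), max(hi0, hi1))
```

**Lemma 5.3.** *After Gather$(J)$, the red elements of $J$ occupy its first $z_J=\sum_{j\in J}X_j$ cells. Every cell that Gather swaps lies in the band.*

*Proof.* The first claim holds for a single column. Suppose it holds for $J_0$ and $J_1$. If $z_0>y_0$, line 4 exchanges the red elements in $J_0[y_0],\dots,J_0[z_0-1]$ with the blue elements in $J_1[z_1],\dots,J_1[y_1-1]$. This leaves red prefixes of lengths $y_0$ and $y_1$, which together are the first $z_J$ cells of $J$. The case $z_0<y_0$ is symmetric, and if $z_0=y_0$ nothing needs to move.

For every $J$,
$$\sum_{j\in J}\mathit{lo}\;\le\; z_J\;\le\;\sum_{j\in J}\min(\mathit{hi},m_j).$$
So after each call, the cells of $J$ above the band hold red elements and those below it hold blue elements. A cell swapped in line 4 has different colors after the child's call and after the parent's call. It must therefore lie in the band. ∎

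**Repairing.** By Lemma 5.3, $I_0$ contains every row above the band and $I_1$ contains every row below it. List each column of $I_0$ from top to bottom, and each column of $I_1$ from bottom to top. Each of these $2c$ lists consists of cells outside the band followed by cells in the band.

Repair processes the lists in parallel. In each list, it performs in order the Knuth steps of the cells in the band. Such a step chooses its partner from the whole list up to that cell, including the part outside the band.

### 5.4 Complexity

**Lemma 5.4.** *Given $I$ and $c$, gathering and repairing take $O(m\sqrt{L/b})$ expected work.*

*Proof.* Sampling costs $O(c\sqrt b)$ in expectation by Lemma 5.2.

Consider a range $J$ of $k\ge2$ columns, with $m_J\le2bk$ cells, and put $\Delta_J=z_J-m_J/2$. Since $z_J$ is binomial, $\mathbb E|\Delta_J|\le\sqrt{m_J}/2$. We have $m_{J_0}=f(m_J)$, and $0\le f(y)-yk_0/k\le k$ for all $y$. The number of swaps in line 4 of Gather is therefore
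$$|z_{J_0}-f(z_J)|=\bigl|\Delta_{J_0}+f(m_J)/2-f(z_J)\bigr|\le|\Delta_{J_0}|+|\Delta_J|+k.$$
Its expectation is at most $\sqrt{2bk}+k$.

At depth $d$ of Gather there are at most $2^d$ ranges, of total width at most $c$. By Cauchy–Schwarz, their values of $\sqrt k$ sum to at most $\sqrt{2^dc}$. Summing over $d\le\lceil\log c\rceil$ bounds the expected work of Gather by $O(c\sqrt b+cL)$.

Repair takes $O(c(\mathit{hi}-\mathit{lo}+1))$ work. Hoeffding's inequality gives $\Pr[|X_j-m_j/2|\ge x]\le2e^{-x^2/b}$. Taking a union bound over the $c\le n$ columns and integrating gives $\mathbb E[\mathit{hi}-\mathit{lo}]=O(\sqrt{bL})$.

Since $L\le b$, all these costs are $O(c\sqrt{bL})=O(m\sqrt{L/b})$. ∎

**Work.** Charge $O(\sqrt{L/b})$ to each cell of every call of Shuffle that reaches line 3. By Lemma 5.4, the expected total charge covers gathering and repairing. Also charge $O(1)$ per cell for each refresh and for the Knuth shuffles in lines 1 and 4.

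The calls containing a fixed cell form a chain, which the refreshes divide into epochs. Within an epoch, $c$ is fixed, while $b$ shrinks by a factor of at least $3/2$ per call and stays at least $L$. The charges $\sqrt{L/b}$ in one epoch thus sum to $O(1)$.

From one refresh to the next, $m$ shrinks by a factor of at least $B/(2L)\ge\sqrt B/2$. So there are $O(1+\log n/\log B)$ epochs. The shuffles in lines 1 and 4 end the chain and are charged once. The expected work is $O(n\log n/\log D)$.

**Span.** The recursion of Shuffle always has depth $O(\log n)$. The base case, a refresh, and a repair each have span $O(B+L)$. Apart from sampling, Gather has span $O(L^2)=O(B)$.

There are $O(n\log n)$ binomial samples in total. By Lemma 5.2 and a union bound, whp each takes time $O(L\sqrt B)=O(B)$. In a given call, $z\sim\mathrm{Bin}(m,1/2)$, so the shuffle in line 4 runs with probability at most $2e^{-m/18}\le2e^{-L^2/18}$. There are $O(n)$ calls, so whp it never runs. The span is thus $O(BL)=O(D)$ whp.

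**Space and races.** Every frame has $O(1)$ words. A path contains $O(\log n)$ frames of Shuffle, $O(\log n)$ of Gather, and $O(\log n)$ of a parallel loop. Parallel calls act on disjoint cells and return their results in separate words, so the algorithm is race-free.

### 5.5 Correctness

The algorithm never inspects an element. Each call therefore applies a random permutation of positions whose distribution depends only on its arguments. Let $F_{I,c}$ be the permutation applied by Shuffle$(I,c)$. Let $U_I$ be uniform on all permutations of $I$, and let $U_{I,c}$ be uniform on the subgroup that preserves each column. Unless stated otherwise, the factors in a product are independent.

**Lemma 5.5.** *For every call Shuffle$(I,c)$, we have $U_{I,c}F_{I,c}\sim U_I$.*

*Proof.* We use induction on $|I|$. The claim is immediate if line 1 returns. A refresh applies an independent copy of $U_{I,c'}$ for the new value $c'$, and a uniform permutation stays uniform when preceded by an independent one. It thus suffices to show that $\sigma\sim U_{I,c}$, followed by lines 3–7, is uniform, where $c$ is the value in line 3.

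First consider the red elements. Within column $j$ they form a uniformly random subset of size $X_j\sim\mathrm{Bin}(m_j,1/2)$, which is a uniformly random subset of the column. The columns are independent. Conditional on $z$, the red elements are therefore a uniformly random $z$-subset of the elements of $I$.

If $z\notin[m/3,2m/3]$, line 4 makes the output uniform. Otherwise, condition on the whole vector $X=(X_j)$. This fixes the band, the intervals $I_0$ and $I_1$, and the permutation $\gamma$ applied by Gather. It does not affect the distribution of $\sigma$. Writing $\rho$ for the permutation applied by Repair, the total permutation is
$$\sigma\,\gamma\,\rho\,F_{I_0,c}F_{I_1,c}.$$

Let $\eta$ independently and uniformly permute, in every column, the cells above the band among themselves and the cells below the band among themselves. We use three facts.

- Since $\eta$ preserves the columns, $\sigma\sim\sigma\eta$.
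- By Lemma 5.3, $\eta$ and $\gamma$ act on disjoint cells, so $\eta\gamma=\gamma\eta$.
- In each list used by Repair, $\eta$ shuffles an initial segment uniformly and $\rho$ performs the remaining Knuth steps. Hence $\eta\rho\sim U_{I_0,c}U_{I_1,c}$.

Permutations of $I_0$ commute with permutations of $I_1$. These facts and the induction hypothesis give
$$
\begin{aligned}
\sigma\gamma\rho\,F_{I_0,c}F_{I_1,c}
&\sim\sigma\gamma\,(\eta\rho)\,F_{I_0,c}F_{I_1,c}\\
&\sim\sigma\gamma\,(U_{I_0,c}F_{I_0,c})(U_{I_1,c}F_{I_1,c})\\
&\sim\sigma\gamma\,U_{I_0}U_{I_1}.
\end{aligned}
$$
The last product puts the red elements in $I_0$ and the blue elements in $I_1$, in independent uniform orders. Now average over all $X$ with the given sum $z$. The red set is a uniform $z$-subset, so every arrangement has probability
$$\binom mz^{-1}\frac1{z!\,(m-z)!}=\frac1{m!}.$$
The output is thus uniform conditional on every value of $z$. ∎

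In the initial call, $U_{A,n}$ is the identity. Lemma 5.5 and Section 5.4 therefore prove Theorem 5.1. The algorithm is conservative, so we can combine it with Theorem 4.1.

**Corollary 5.6.** *Consider conservative algorithms that, under every scheduler, shuffle uniformly and meet their work bounds in expectation and their span bounds whp.*

1. *With stack size $O(\log n)$, no heap, and span $O(D)$ for $\log^3n\le D\le n$, the optimal work is $\Theta(n\log n/\log D)$.*
2. *The optimal work of a strong PIP algorithm is $\Theta(n\log n/\log\log n)$.*
3. *If the stack size and the span bound $D\ge\log n$ are both $n^{o(1)}$, then linear work requires $\Omega(n/D)$ words of heap.*

For comparison with the third statement, the algorithm of [10] with chunks of size $k$ has $O(n)$ expected work, $O(k)$ auxiliary words, and span $O((n/k)\log^2n)$ whp (see [12, Section 5.2]). For $D\ge\log^2 n$, it reaches span $O(D)$ with $O((n/D)\log^2n)$ words.

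## 6 Conclusion

We determined the work needed for conservative in-place shuffling at every span from $\log^3n$ to $n$. In this range, storing information in the order of the elements saves at most a constant factor over never looking at them. The restorable buffers of [12] save a factor of $\Theta(\log n/\log\log n)$ at polylogarithmic span, so the two encoding schemes differ in power.

Two questions remain. Our lower bound holds down to span $\log n$, but we do not know whether it can be attained below span $\log^3n$. We also do not know whether atomic two-cell swaps, with concurrent access allowed, give a linear-work strong PIP shuffle that only moves elements and stays exactly uniform under every adaptive scheduler.

## References

[1] Y. Alekseev et al. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.

[2] R. J. Anderson. Parallel algorithms for generating random permutations on a shared memory machine. *SPAA*, 1990.

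[3] A. Bacher, O. Bodini, A. Hollender, and J. Lumbroso. MergeShuffle: A very fast, parallel random permutation algorithm. arXiv:1508.03167, 2015.

[4] G. E. Blelloch, J. T. Fineman, Y. Gu, and Y. Sun. Optimal parallel algorithms in the binary-forking model. *SPAA*, 2020.

[5] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[6] R. Durstenfeld. Algorithm 235: Random permutation. *Communications of the ACM* 7(7), 1964.

[7] F. E. Fich, D. Hendler, and N. Shavit. On the inherent weakness of conditional primitives. *Distributed Computing* 18(4), 2006.

[8] R. S. Francis and L. J. H. Pannan. A parallel partition for enhanced parallel QuickSort. *Parallel Computing* 18(5), 1992.

[9] M. T. Goodrich and V. Sridhar. Raiders of the lost log: Synchronous parallel in-place models and algorithms. arXiv:2606.15969, 2026.

[10] Y. Gu, O. Obeya, and J. Shun. Parallel in-place algorithms: Theory and practice. *APOCS*, 2021. arXiv:2103.01216.

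[11] H. Huang. Shared randomness and parallel rounds in permutation sampling. arXiv:2611.01028, 2026.

[12] C. Hutton and A. Melrod. Encoding schemes for parallel in-place algorithms. arXiv:2503.06999, 2025.

[13] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[14] W. Kuszmaul and A. Westover. In-place parallel-partition algorithms using exclusive-read-and-write memory. arXiv:2004.12532, 2020.

[15] M. Penschuck. Engineering shared-memory parallel shuffling to generate random permutations in-place. arXiv:2302.03317, 2023.

[16] C. R. Rao. Generation of random permutations of given number of elements using random sampling numbers. *Sankhyā A* 23, 1961.

[17] M. Sandelius. A simple randomization procedure. *Journal of the Royal Statistical Society B* 24, 1962.
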